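\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\bE}{\mathbb E}
\newcommand{\bH}{\mathbb H}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\dd}{\mathrm d}
\newcommand{\e}{\mathrm e}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
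\newcommand{\cX}{\mathcal X}
\renewcommand{\hat}{\widehat}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}

\title{Lur'e Equations and Discounted Linear Quadratic Control for Descriptor Systems with Multiplicative Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the discounted linear quadratic problem on the infinite horizon, with vanishing discounted terminal state, for time-invariant descriptor systems with additive, state-dependent and control-dependent noise. The coefficients may be rectangular and the weights indefinite, provided that the system has at least one solution. We introduce a Lur'e equation whose stabilizing solution is defined by a rank condition at matrix-valued frequencies. For mean-square stabilizable systems, this condition singles out the maximal solution of the Kalman--Yakubovich--Popov inequality, whether or not optimal controls exist. Matrices up to the order of the dynamics suffice, and this bound is sharp. We deduce necessary and sufficient conditions for feasibility, a formula for the optimal cost, and criteria for existence and uniqueness of optimal controls.
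\end{abstract}

\section{Introduction}

The subject of this paper is the stochastic descriptor system
\begin{equation}\label{eq:sys}
\dd Ex(t)=(Ax(t)+Bu(t))\,\dd t+\sum_{j=1}^d\big(C_jx(t)+D_ju(t)+N_j\big)\,\dd w_j(t),
\end{equation}
with arbitrary $E,A,C_j\in\R^{\ell\times n}$, $B,D_j\in\R^{\ell\times m}$ and $N=[N_1,\dots,N_d]\in\R^{\ell\times d}$. We fix a probability space with a filtration $(\mathcal F_t)_{t\ge0}$ satisfying the usual conditions. The $w_j$ are square integrable c\`adl\`ag martingales with $w_j(0)=0$ and $\langle w_i,w_j\rangle_t=\delta_{ij}t$. Independent Wiener processes and normalized compensated Poisson processes are examples. We abbreviate
\[
z=\begin{pmatrix}x\\u\end{pmatrix},\quad \cE=[E\ \ 0],\quad \cA=[A\ \ B],\quad \cC_j=[C_j\ \ D_j],\quad \cA_\gamma=\cA+\gamma\cE\quad(\gamma\in\R).
\]
Initial values are always square integrable and $\mathcal F_0$-measurable. A \emph{solution} with initial value $\xi_0$ is a predictable process $z$ with $\bE\int_0^t\|z\|^2\,\dd s<\infty$ for all $t$, such that $\cE z$ agrees almost everywhere in $(t,\omega)$ with
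\[
\xi(t)=\xi_0+\int_0^t\cA z\,\dd s+\sum_{j=1}^d\int_0^t(\cC_jz+N_j)\,\dd w_j .
\]
Solutions that agree almost everywhere are identified. For $\beta<0$ and a symmetric weight $M$, on which no sign condition is imposed, the cost is
\begin{equation}\label{eq:cost}
J(z,[t_1,t_2])=\bE\int_{t_1}^{t_2}\e^{2\beta t}z(t)\tp Mz(t)\,\dd t,\qquad M=\begin{bmatrix}Q&S\\S\tp&R\end{bmatrix}.
\end{equation}

In the deterministic theory, the optimal cost is the maximal solution of the Kalman--Yakubovich--Popov (KYP) inequality \citep{Wil71}. For singular problems the algebraic Riccati equation is replaced by the Lur'e equation. Its stabilizing solution is recognized by the rank of a pencil in the open right half-plane; see \citet{Rei11} and, for descriptor systems, \citet{RRV15} and \citet{RV19}. \citet[Theorem~2]{MPV20} carried this theory over to \eqref{eq:sys} with a regular pencil $sE-A$, Wiener noise and $C_j=0$, $D_j=0$. They characterize feasibility by the KYP inequality, by storage functions and by the Lur'e equation. They leave open which inequalities and Lur'e equations belong to multiplicative noise.

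For $E=I_n$, multiplicative noise and indefinite weights have been studied since \citet{CLZ98}. For stabilizable systems, \citet{AZM00} relate finiteness of the optimal cost to a linear matrix inequality, and attainment to a generalized Riccati equation; see also \citet{AZ00} and \citet{YZZ01}. \citet{SY18} characterize the existence of optimal controls, also in the presence of inhomogeneous terms. These Riccati criteria concern problems whose infimum is attained. They give no counterpart of the rank condition for the remaining problems.

Control problems for stochastic descriptor systems were treated under structural hypotheses by \citet{ZX14}, \citet{WL18} and \citet{LNW24}. Recently, \citet{LWW26} reduced arbitrary rectangular systems with multiplicative Wiener and jump noise to stochastic differential equations by a generalized Wong sequence. Their linear quadratic results are sufficient conditions on finite horizons.

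Here we answer the question of \citet{MPV20} and extend their theorem to every system \eqref{eq:sys} that has a solution. The half-plane $\re\lambda>0$ has to be replaced by the sets
\begin{equation}\label{eq:H}
\bH_r=\Big\{(\Lambda,Z_1,\dots,Z_d)\in(\C^{r\times r})^{d+1}:\ \Lambda+\Lambda^*>\sum_{j=1}^dZ_j^*Z_j\Big\},\qquad r\ge1 .
\end{equation}
For mean-square stabilizable systems, Theorem~\ref{thm:lure} shows that a KYP solution is maximal exactly if an associated pencil has full rank on these sets. It also gives a spectral test and a bound on $r$, which is sharp by Example~\ref{ex:sharp}. The main result, Theorem~\ref{thm:main}, characterizes feasibility and gives the optimal cost. It contains a linear compatibility condition between the two kinds of noise, which is absent in the purely additive case. Theorem~\ref{thm:reg} treats existence and uniqueness of optimal controls. To our knowledge, Theorem~\ref{thm:lure} and criterion~d) of Theorem~\ref{thm:main} are new even for $E=I_n$ and one Wiener process. Section~\ref{sec:sys} and Proposition~\ref{prop:kyp} adapt known results, and we prove them in the generality needed here.

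Several ideas come from elsewhere. The use of matrix points is suggested by \citet{JMS21}, who relate outer noncommutative rational functions to nonsingularity on the row ball. Cayley transformations were applied to deterministic Lur'e equations by \citet{PR16} and to stochastic Riccati equations by \citet{GL23}. Recovering a frequency from a contraction, as in Lemma~\ref{lem:zero}, follows the pattern of \citet{Ran96}.

\section{Formulation of the problem}

We call \eqref{eq:sys} \emph{well-posed} if it has a solution, and $\xi_0$ \emph{consistent} if it is the initial value of a solution. A solution is \emph{admissible} if $\e^{2\beta t}\bE\|\xi(t)\|^2\to0$ as $t\to\infty$. For consistent $\xi_0$, the optimal cost is
\begin{equation}\label{eq:ocp}
W_+(\xi_0)=\inf\{J(z):\ z\text{ is admissible with initial value }\xi_0\},
\end{equation}
where $J(z)=\liminf_{t\to\infty}J(z,[0,t])$ and $\inf\emptyset=\infty$. As in \citet{MPV20}, the minimization is over pairs $(x,u)$. For feasible problems the lower limit will turn out to be a limit in $(-\infty,\infty]$.

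If $N=0$, the substitution $z\mapsto\e^{\gamma t}z$ turns the data $(A,\beta)$ into $(A+\gamma E,\beta-\gamma)$. In that case the assumption $\beta<0$ is no restriction, and the undiscounted problem is covered as well.

We use $\tp$ also for adjoints of maps between Euclidean spaces. Unless indicated otherwise, sums over $j$ run from $1$ to $d$. Two standard facts are needed.
\begin{enumerate}
\item[(F1)] Let $\cT(P)=F\tp P+PF+\sum_jF_j\tp PF_j$ act on symmetric matrices. Its spectrum lies in the open left half-plane if and only if $\cT(P)<0$ for some $P>0$. In that case $-\cT^{-1}$ preserves positive semidefiniteness and positive definiteness \citep[Chapters~1 and~3]{Dam04}. The adjoint $\cT^*$ has the same form and the same spectrum.
\item[(F2)] Let $\cT$ be any linear map between spaces of symmetric matrices. If no $\Gamma>0$ satisfies $\cT(\Gamma)<0$, then $\cT^*(\Delta)\ge0$ for some nonzero $\Delta\ge0$. This follows by separating the cone $\{\cT(\Gamma):\Gamma>0\}$ from the open cone of negative definite matrices.
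\end{enumerate}

\section{Stochastic descriptor systems}\label{sec:sys}

Multiplicative noise can create constraints that are invisible in the drift.

\begin{example}
The system
\[
\dd x_1=u\,\dd t,\qquad \dd x_3=x_2\,\dd t+(u-x_1+1)\,\dd w_1,\qquad 0=x_3\,\dd t
\]
has a regular pencil. Since $x_3=0$, both terms on the right of the second equation vanish. Thus $x_2=0$ and $u=x_1-1$. The solutions lie in an affine space, and the input is no longer free. Without the term $u-x_1$ there would be no solution.
\end{example}

Following \citet{LWW26}, put
\[
\cV_0=\R^{n+m},\qquad \cV_{i+1}=\{z:\ \cA z\in\cE\cV_i\text{ and }\cC_jz\in\cE\cV_i\text{ for all }j\}.
\]
These subspaces decrease and become constant. Their limit $\cV$ is the \emph{system space}. We set
\begin{gather*}
\cX=\cE\cV,\qquad \cU=\cV\cap\ker\cE,\qquad n_1=\dim\cX,\qquad m_1=\dim\cU,\\
\cV_N=\{z:\ \cA z\in\cX\text{ and }\cC_jz+N_j\in\cX\text{ for all }j\}.
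\end{gather*}
The maps $\cE,\cA,\cC_j$ send $\cV$ into $\cX$. The set $\cV_N$ is empty or a translate of $\cV$.

\begin{lemma}\label{lem:wp}
Every solution takes values in $\cV_N$ almost everywhere. The system is well-posed if and only if $\cV_N\ne\emptyset$, and $\xi_0$ is consistent if and only if $\xi_0\in\cE\cV_N$ almost surely.
\end{lemma}

\begin{proof}
Let $\mathcal S_0=\R^{n+m}$ and $\mathcal S_{i+1}=\{z:\cA z\in\cE\cV_i,\ \cC_jz+N_j\in\cE\cV_i\text{ for all }j\}$. Each $\mathcal S_i$ is empty or a translate of $\cV_i$. Suppose that a solution lies in $\mathcal S_i$ almost everywhere. By right continuity, almost surely $\xi(t)\in\cE\mathcal S_i$ for all $t$. Hence $c\tp\xi$ is constant in time for every $c\perp\cE\cV_i$. A continuous martingale of finite variation is constant, so the drift and the martingale part of $c\tp\xi$ both vanish. With the It\^o isometry we get $c\tp\cA z=0$ and $c\tp(\cC_jz+N_j)=0$ almost everywhere, that is, $z\in\mathcal S_{i+1}$. By induction, $z\in\cV_N$ and $\xi_0\in\cE\cV_N$.

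Conversely, take $z_*\in\cV_N$ and a linear right inverse $G:\cX\to\cV$ of $\cE$. Substituting $z(t)=z_*+G\eta(t-)$ gives a linear stochastic differential equation for $\eta$ in $\cX$. It is solvable for every $\cX$-valued initial value $\xi_0-\cE z_*$.
\end{proof}

From now on \eqref{eq:sys} is well-posed. We fix $z_*\in\cV_N$ and put
\[
b_0=\cA z_*\in\cX,\qquad b_j=\cC_jz_*+N_j\in\cX,\qquad \eta_0=\xi_0-\cE z_* .
\]
We regard $\cE,\cA_\gamma,\cC_j$ as maps from $\cV$ to $\cX$, and in operator formulas we compress $M$ to $\cV$. The \emph{homogeneous system} is
\begin{equation}\label{eq:hom}
\dd\eta=\cA_\beta v\,\dd t+\sum_j\cC_jv\,\dd w_j,\qquad \cE v=\eta\ \text{ a.e.},\qquad v\in\cV,
\end{equation}
with cost $\liminf_{t\to\infty}\bE\int_0^tv\tp Mv\,\dd s$. Its solutions are called \emph{trajectories}. A trajectory \emph{decays} if $\bE\|\eta(t)\|^2\to0$.

Any system of the form \eqref{eq:hom} between Euclidean spaces, with $\cE$ onto, is called \emph{reduced}. A second reduced system is the \emph{extended system}, with spaces $\cV\times\R$ and $\cX\times\R$ and maps
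\[
\hat\cE(v,\zeta)=(\cE v,\zeta),\quad \hat\cA_\beta(v,\zeta)=(\cA_\beta v+\zeta b_0,\beta\zeta),\quad \hat\cC_j(v,\zeta)=(\cC_jv+\zeta b_j,0).
\]
Its weight $\hat M$ is the form $(v+\zeta z_*)\tp M(v+\zeta z_*)$. By Lemma~\ref{lem:wp} and the product rule,
\begin{equation}\label{eq:bij}
z\mapsto\e^{\beta t}(z-z_*,1)
\end{equation}
maps the solutions with initial value $\xi_0$ bijectively onto the extended trajectories with initial value $(\eta_0,1)$. It preserves the cost, and admissible solutions correspond to decaying trajectories.

For a reduced system and symmetric operators $P$ on $\cX$ and $\Gamma$ on $\cV$, define the mutually adjoint maps
\begin{align*}
\cL(P)&=\cA_\beta\tp P\cE+\cE\tp P\cA_\beta+\sum_j\cC_j\tp P\cC_j,\\
\cL^*(\Gamma)&=\cA_\beta\Gamma\cE\tp+\cE\Gamma\cA_\beta\tp+\sum_j\cC_j\Gamma\cC_j\tp .
\end{align*}
It\^o's product rule gives, along every trajectory,
\begin{equation}\label{eq:ito}
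\bE[\eta(t)\tp P\eta(t)]-\bE[\eta(0)\tp P\eta(0)]=\bE\int_0^tv\tp\cL(P)v\,\dd s .
\end{equation}

A \emph{feedback} is a linear map $G:\cX\to\cV$ with $\cE G=I$. It is \emph{stabilizing} if the operator $\cL_G(P)=G\tp\cL(P)G$, which has the form in (F1), has its spectrum in the open left half-plane. For each initial value and each bounded measurable $\nu:[0,\infty)\to\cU$ there is a unique trajectory with $v(t)=G\eta(t-)+\nu(t)$. If $G$ is stabilizing and $\nu$ has compact support, its second moments decay exponentially by \eqref{eq:ito}.

\begin{definition}
System \eqref{eq:sys} is \emph{mean-square stabilizable} if every consistent initial value has an admissible solution. A reduced system is \emph{stabilizable} if a decaying trajectory starts at every point of $\cX$.
\end{definition}

The next lemma is a version of known criteria; compare \citet{AZ00} and \citet[Theorem~3.2]{SY18}.

\begin{lemma}\label{lem:stab}
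For a reduced system the following are equivalent:
\begin{enumerate}[a)]
\item The system is stabilizable.
\item If $\Delta\ge0$ and $\cL(\Delta)\ge0$, then $\Delta=0$.
\item Some $\Gamma>0$ satisfies $\cL^*(\Gamma)<0$.
\item There is a stabilizing feedback.
\end{enumerate}
For $\Gamma$ as in c) and $\Sigma=\cE\Gamma\cE\tp$, the feedback $G=\Gamma\cE\tp\Sigma^{-1}$ is stabilizing, and $\Gamma=G\Sigma G\tp+U$ with $U\ge0$ and $\cE U=0$.
\end{lemma}

\begin{proof}
If $\Delta\ge0$ and $\cL(\Delta)\ge0$, then $\bE[\eta\tp\Delta\eta]$ is nondecreasing by \eqref{eq:ito}. So a) implies b), and (F2) shows that b) implies c). Given c), the operator $U=\Gamma-G\Sigma G\tp=(I-G\cE)\Gamma(I-G\cE)\tp$ satisfies $U\ge0$ and $\cE U=0$. Therefore
\[
\cL_G^*(\Sigma)=\cL^*(\Gamma)-\sum_j\cC_jU\cC_j\tp<0,
\]
and $G$ is stabilizing by (F1). Finally, d) implies a) by taking $\nu=0$ above.
\end{proof}

\begin{lemma}\label{lem:ext}
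If $G$ stabilizes the homogeneous system and $\nu\in\cU$, then $\hat G(\eta,\zeta)=(G\eta+\zeta\nu,\zeta)$ stabilizes the extended system. Moreover, \eqref{eq:sys} is mean-square stabilizable if and only if the homogeneous system is stabilizable.
\end{lemma}

\begin{proof}
Let $\hat\Delta\ge0$ and $\hat\cL_{\hat G}(\hat\Delta)\ge0$. Setting $\zeta=0$ shows that the leading block $\Delta$ satisfies $\cL_G(\Delta)\ge0$. Then $\Delta\le0$ by (F1), so $\hat\Delta=\diag(0,\delta)$ with $\delta\ge0$. The inequality now reads $2\beta\delta\ge0$, whence $\hat\Delta=0$. Apply Lemma~\ref{lem:stab} to the restriction of the extended system to the image of $\hat G$. Its only feedback is $\hat G$, which is therefore stabilizing.

By \eqref{eq:bij}, this also proves the ``if'' part. Conversely, if $z,z'$ are admissible, then $\e^{\beta t}(z-z')$ is a decaying trajectory of \eqref{eq:hom}. Under mean-square stabilizability, every point of $\cX$ is the initial value of such a trajectory.
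\end{proof}

\section{The optimal control problem}

\begin{definition}
Problem \eqref{eq:ocp} is \emph{feasible} if $W_+(\xi_0)$ is finite for all consistent $\xi_0$. An admissible solution attaining the infimum is an \emph{optimal control}. A feasible problem is \emph{regular} if each consistent initial value has exactly one optimal control.
\end{definition}

\subsection{Feasibility of the problem}

\begin{definition}
A \emph{storage function} is a Borel function $V:\cE\cV_N\to\R$ of at most quadratic growth such that, for all solutions and all $0\le t_1\le t_2$,
\[
\e^{2\beta t_1}\bE V(\xi(t_1))\le\e^{2\beta t_2}\bE V(\xi(t_2))+J(z,[t_1,t_2]).
\]
\end{definition}

In \citet{MPV20} the dissipation inequality contains a separate It\^o correction. In the present normalization it is absorbed into the constant term of a quadratic storage function.

The \emph{KYP inequality} of a reduced system is
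\begin{equation}\label{eq:kyp}
M+\cL(P)\ge0,
\end{equation}
where $P$ is symmetric on $\cX$. A solution is \emph{maximal} if it dominates all solutions. For Wiener noise, the following statement is in essence due to \citet{AZM00}. The proof below uses semidefinite duality, as do \citet{YZZ01}, and the iteration of \citet{Kle68}.

\begin{proposition}\label{prop:kyp}
Consider a stabilizable reduced system, and minimize its cost over decaying trajectories.
\begin{enumerate}[a)]
\item If the infimum is finite at each vector of a basis of $\cX$, then \eqref{eq:kyp} has a solution.
\item If \eqref{eq:kyp} has a solution, then it has a maximal solution $P_+$, and the infimum at every initial value $\eta_0$ equals $\bE[\eta_0\tp P_+\eta_0]$.
\end{enumerate}
\end{proposition}

\begin{proof}
a) Let $(e_i)$ be the basis and $\Sigma_0=\sum_ie_ie_i\tp>0$. Consider the program
\[
\inf\{\tr(M\Gamma):\ \Gamma\ge0,\ \cL^*(\Gamma)+\Sigma_0=0\}.
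\]
It has a positive definite feasible point. Indeed, take $\Gamma$ and $G$ from Lemma~\ref{lem:stab}, scale $\Gamma$ so that $\cL^*(\Gamma)+\Sigma_0\ge0$, and add $G\Sigma'G\tp$ with $\Sigma'=-(\cL_G^*)^{-1}(\cL^*(\Gamma)+\Sigma_0)\ge0$. A strictly feasible semidefinite program with finite value has a feasible dual \citep[Theorem~3.1]{VB96}, and the dual constraint here is \eqref{eq:kyp}. Positive definite feasible points are dense in the feasible set, so it suffices to bound the objective from below at such points.

Let $\Gamma>0$ be feasible. Write $\Gamma=G\Sigma G\tp+U$ as in Lemma~\ref{lem:stab}, and $U=\sum_{l=1}^hu_lu_l\tp$ with $u_l\in\cU$. For $k\in\mathbb N$, put $\nu_k(t)=\sqrt2\sin(2\pi kt)u_l$ on $(l-1,l]$ and $\nu_k=0$ elsewhere. Then $\int\nu_k\nu_k\tp\dd t=U$. Start a trajectory $v^i$ with feedback $G$ at each $e_i$, adding the input $\nu_k$ for $i=1$ only. These trajectories decay exponentially, and
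\[
\Gamma_k:=\sum_i\bE\int_0^\infty v^i(v^i)\tp\dd t=G\Sigma_kG\tp+U+GX_k+X_k\tp G\tp .
\]
Here $\Sigma_k=\cE\Gamma_k\cE\tp$, $X_k=\int_0^h\mu_k\nu_k\tp\dd t$ and $\mu_k=\bE\eta^1$. Since $\dot\mu_k=\cA_\beta(G\mu_k+\nu_k)$, both $\mu_k$ and $\dot\mu_k$ are bounded on $[0,h]$ uniformly in $k$. Integration by parts gives $X_k\to0$.

By \eqref{eq:ito}, $\cL^*(\Gamma_k)=-\Sigma_0=\cL^*(\Gamma)$. Hence $\cL_G^*(\Sigma_k-\Sigma)\to0$. As $\cL_G^*$ is invertible, $\Gamma_k\to\Gamma$. Thus $\tr(M\Gamma)=\lim_k\tr(M\Gamma_k)$ is at least the sum of the infima at the $e_i$.

b) For $\varepsilon\ge0$, write $\mathcal H_\varepsilon(P)=M+\varepsilon I+\cL(P)$. For stabilizing $G$, let $P_G^\varepsilon$ be the solution of $G\tp\mathcal H_\varepsilon(P)G=0$. By (F1),
\begin{equation}\label{eq:comp}
P_G^\varepsilon\ge P_G^0,\qquad\text{and}\qquad P_G^\varepsilon\ge P\ \text{ whenever }\mathcal H_\varepsilon(P)\ge0 .
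\end{equation}
Fix a solution $P^\circ$ of \eqref{eq:kyp} and $\varepsilon>0$. For $P\ge P^\circ$ and $v\in\cU$,
\[
v\tp\mathcal H_\varepsilon(P)v\ge\varepsilon\|v\|^2+\sum_j(\cC_jv)\tp(P-P^\circ)\cC_jv\ge\varepsilon\|v\|^2 .
\]
So the form $\mathcal H_\varepsilon(P)$ has a unique minimizer $G(P)\eta$ on each fibre $\{v:\cE v=\eta\}$, and $G(P)$ is a feedback that depends continuously on $P$.

Starting from a stabilizing $G_0$, put $P_k=P_{G_k}^\varepsilon$ and $G_{k+1}=G(P_k)$. To see that this is well defined, let $G_k$ be stabilizing. Then $P_k\ge P^\circ$. Both $G=G_k$ and $G=G_{k+1}$ satisfy $G\tp\mathcal H_\varepsilon(P_k)G\le0$, and hence
\[
\cL_G(P_k-P^\circ)\le-\varepsilon G\tp G<0 .
\]
By (F1), the first choice gives $P_k-P^\circ>0$, and the second then shows that $G_{k+1}$ is stabilizing. Furthermore $\cL_{G_{k+1}}(P_k-P_{k+1})\le0$, so $P_{k+1}\le P_k$.

The limit $P^\varepsilon$ satisfies $G(P^\varepsilon)\tp\mathcal H_\varepsilon(P^\varepsilon)G(P^\varepsilon)=0$. Thus the minimum on every fibre is zero, which means $\mathcal H_\varepsilon(P^\varepsilon)\ge0$. By \eqref{eq:comp}, $P^\varepsilon$ is the maximal solution of this inequality. Consequently, as $\varepsilon\downarrow0$, it decreases to a maximal solution $P_+$ of \eqref{eq:kyp}.

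By \eqref{eq:ito}, every decaying trajectory has cost at least $\bE[\eta_0\tp P_+\eta_0]$, and a stabilizing feedback $G$ has cost $\bE[\eta_0\tp P_G^0\eta_0]$. We have $P_+\le P_G^0\le P_G^\varepsilon$, and the iteration produces operators $P_G^\varepsilon$ arbitrarily close to $P_+$. This proves the formula.
\end{proof}

We now define the Lur'e equation. Below, $\cL$ and \eqref{eq:kyp} refer to the homogeneous system. Where convenient, $P$ is extended by zero on $\cX^\perp$. The symbol $=_\cV$ denotes equality of quadratic forms on $\cV$.

\begin{definition}\label{def:lure}
Let $P$ be symmetric on $\cX$, $q\ge0$, and $\cK=[K\ \ L]\in\R^{q\times(n+m)}$. The \emph{Lur'e equation} is $M+\cL(P)=_\cV\cK\tp\cK$. With $A_\beta=A+\beta E$ it reads
\begin{equation}\label{eq:lure}
\begin{bmatrix}A_\beta\tp PE+E\tp PA_\beta+Q&E\tp PB+S\\B\tp PE+S\tp&R\end{bmatrix}
+\sum_j\begin{bmatrix}C_j\tp\\D_j\tp\end{bmatrix}P\,[C_j\ \ D_j]
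=_\cV\begin{bmatrix}K\tp\\L\tp\end{bmatrix}[K\ \ L].
\end{equation}
A triple $(P,K,L)$ satisfying \eqref{eq:lure} is a \emph{stabilizing solution} if
\begin{equation}\label{eq:rank}
\rk\left.\begin{bmatrix}I_r\otimes\cA_\beta-\Lambda\otimes\cE+\sum_jZ_j\otimes\cC_j\\ I_r\otimes\cK\end{bmatrix}\right|_{\C^r\otimes\cV}=r(n_1+q)
\end{equation}
for all $r\ge1$ and all $(\Lambda,Z_1,\dots,Z_d)\in\bH_r$.
\end{definition}

Condition \eqref{eq:rank} says that the pencil maps onto $(\C^r\otimes\cX)\times\C^{rq}$. In particular it forces $\cK\cV=\R^q$. We shall work with its dual form. For a real-linear map $Y:\cX\to\C^r$ and $H\in\C^{r\times q}$, consider the equation and the matrix
\begin{equation}\label{eq:zero}
Y\cA_\beta v+\sum_jZ_jY\cC_jv+H\cK v=\Lambda Y\cE v,\qquad\qquad \Theta:=\Lambda+\Lambda^*-\sum_jZ_jZ_j^* .
\end{equation}
We call $(\Lambda,Z,Y,H)$ a \emph{zero of size $r$} if $Y\ne0$ and the equation holds for all $v\in\cV$. The zero is \emph{unstable} if $\Theta>0$.

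The equation says that the functional given by $(Y,H)$ annihilates the range of the pencil at $(\Lambda\tp,Z_1\tp,\dots,Z_d\tp)$. This point lies in $\bH_r$ exactly if $\Theta>0$, and in its closure $\overline{\bH}_r$ exactly if $\Theta\ge0$. If $\cK\cV=\R^q$, then $Y=0$ implies $H=0$. In that case, therefore, \eqref{eq:rank} holds on $\bH_r$ if and only if there is no unstable zero of size $r$. It holds on $\overline{\bH}_r$ if and only if no zero of size $r$ has $\Theta\ge0$.

Put $\cV^\circ=\cV\cap\ker\cK$. If the equation in \eqref{eq:zero} holds on $\cV^\circ$, then it holds on $\cV$ after a change of $H$, because a linear map vanishing on $\cV^\circ$ factors through $\cK$. Finally, put
\[
\cD=\tfrac1{\sqrt2}(\cE-\cA_\beta),\qquad \cB_0=\tfrac1{\sqrt2}(\cE+\cA_\beta),\qquad \cB_j=\cC_j\quad(j\ge1),
\]
so that
\begin{equation}\label{eq:cayley}
\cL(\Delta)=\sum_{j=0}^d\cB_j\tp\Delta\cB_j-\cD\tp\Delta\cD .
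\end{equation}

\begin{lemma}\label{lem:zero}
\begin{enumerate}[a)]
\item Let the equation in \eqref{eq:zero} hold at a vector $v$ of the complexification of $\cV$, and put $a=Y\cE v$. Then
\begin{equation}\label{eq:square}
v^*\cL(Y^*Y)v=a^*\Theta a+\sum_j\|Y\cC_jv-Z_j^*a\|^2-2\re(a^*H\cK v).
\end{equation}
For real $v$, the left side equals $v\tp\cL(\re(Y^*Y))v$.
\item Let $Y:\cX\to\R^r$ be onto, let $\cW\subseteq\cV$ be a subspace, and let $\theta\ge1$ satisfy
\[
\theta\|Y\cD v\|^2\le\sum_{j=0}^d\|Y\cB_jv\|^2+\|\cK v\|^2\qquad(v\in\cW).
\]
Assume that $\theta>1$ or $\cE\cW=\cX$. Then there are real $\Lambda,Z_j,H$ such that the equation in \eqref{eq:zero} holds on $\cW$ and $\Theta\ge HH\tp$. If $\theta>1$, then $\Theta>HH\tp$.
\end{enumerate}
\end{lemma}

\begin{proof}
a) The left side is $2\re(a^*Y\cA_\beta v)+\sum_j\|Y\cC_jv\|^2$. Substitute $Y\cA_\beta v$ from \eqref{eq:zero} and complete the squares.

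b) By hypothesis, $(Y\cB_0v,\dots,Y\cB_dv,\cK v)\mapsto Y\cD v$ is a well-defined linear map of norm at most $\theta^{-1/2}$. Extend it by zero on the orthogonal complement of its domain. This gives $T=[T_0,\dots,T_d,T_{d+1}]$ with $\|T\|\le\theta^{-1/2}$ and
\begin{equation}\label{eq:T}
Y\cD v=\sum_{j=0}^dT_jY\cB_jv+T_{d+1}\cK v\qquad(v\in\cW).
\end{equation}
The matrix $I+T_0$ is invertible. This is clear if $\theta>1$. Otherwise, let $c\tp T_0=-c\tp$. Since $\|T\|\le1$, we have $c\tp T_j=0$ for all $j\ge1$. Then \eqref{eq:T} gives $c\tp Y\cE v=0$ on $\cW$, and $Y\cE\cW=\R^r$ forces $c=0$.

With $\Upsilon=(I+T_0)^{-1}$, put
\[
\Lambda=\Upsilon(I-T_0),\qquad Z_j=\sqrt2\,\Upsilon T_j,\qquad H=\sqrt2\,\Upsilon T_{d+1}.
\]
Multiplying \eqref{eq:T} by $\sqrt2\,\Upsilon$ yields the equation in \eqref{eq:zero}. Moreover $\Lambda+\Lambda\tp=2\Upsilon(I-T_0T_0\tp)\Upsilon\tp$, so $\Theta-HH\tp=2\Upsilon(I-TT\tp)\Upsilon\tp$.
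\end{proof}

\begin{theorem}\label{thm:lure}
Let \eqref{eq:sys} be well-posed and mean-square stabilizable. Let $(P,K,L)$ satisfy \eqref{eq:lure} and $\cK\cV=\R^q$. Then the following are equivalent:
\begin{enumerate}[a)]
\item $P$ is the maximal solution of \eqref{eq:kyp}.
\item $(P,K,L)$ is a stabilizing solution.
\item Condition \eqref{eq:rank} holds on $\bH_r$ for $1\le r\le n_1$.
\item There are linear maps $\Xi:\cX\to\cV^\circ$ with $\cD\Xi=I$, and over these maps $\inf_\Xi\rho(\Phi_\Xi)\le1$. Here $\rho$ is the spectral radius and $\Phi_\Xi(\Delta)=\sum_{j=0}^d(\cB_j\Xi)\tp\Delta(\cB_j\Xi)$.
\end{enumerate}
In this case $q\le m_1$. If $q=m_1$, there is at most one map $\Xi$, so d) is a single eigenvalue test.
\end{theorem}

\begin{proof}
a) $\Rightarrow$ b). Suppose that there is an unstable zero, with $\Theta\ge\delta I$ and $\delta>0$. The operator $\Delta=\re(Y^*Y)$ is positive semidefinite and nonzero. By \eqref{eq:square},
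\[
v\tp\cL(\Delta)v\ge\delta\|a\|^2-2\|a\|\,\|H\|\,\|\cK v\|\ge-\delta^{-1}\|H\|^2\|\cK v\|^2\qquad(v\in\cV).
\]
Hence $P+\varepsilon\Delta$ solves \eqref{eq:kyp} for small $\varepsilon>0$, and $P$ is not maximal.

b) $\Rightarrow$ c) holds by definition.

c) $\Rightarrow$ a). By Proposition~\ref{prop:kyp} there is a maximal solution $P_+$. Suppose that $P\ne P_+$, and write $P_+-P=Y\tp Y$ with $Y:\cX\to\R^r$ onto and $1\le r\le n_1$. The KYP inequality for $P_+$ reads $\cK\tp\cK+\cL(Y\tp Y)\ge0$ on $\cV$. By \eqref{eq:cayley}, Lemma~\ref{lem:zero}~b) applies with $\cW=\cV$ and $\theta=1$. It gives a real zero with $\Theta\ge HH\tp$.

We claim that some $\Gamma>0$ satisfies
\begin{equation}\label{eq:strict}
\Lambda\Gamma+\Gamma\Lambda\tp-\sum_jZ_j\Gamma Z_j\tp>0 .
\end{equation}
If not, (F2) gives a nonzero $\Psi\ge0$ with $\Psi':=\sum_jZ_j\tp\Psi Z_j-\Lambda\tp\Psi-\Psi\Lambda\ge0$. From
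\[
0\le\tr\Psi'=-\tr(\Psi\Theta)\le-\tr(H\tp\Psi H)\le0
\]
we obtain $\Psi'=0$ and $\Psi H=0$. For $c\in\ker\Psi$, the identity $c\tp\Psi'c=0$ gives $\Psi Z_jc=0$. Then $\Psi'c=0$ gives $\Psi\Lambda c=0$. So $\ker\Psi$ is invariant under $\Lambda$ and all $Z_j$.

Let the rows of $\Pi$ be an orthonormal basis of $(\ker\Psi)^\perp$, and put $\Lambda'=\Pi\Lambda\Pi\tp$ and $Z_j'=\Pi Z_j\Pi\tp$. Then $\Pi\Lambda=\Lambda'\Pi$, $\Pi Z_j=Z_j'\Pi$ and $\Pi H=0$. Hence $(\Lambda',Z',\Pi Y,0)$ is a zero, and its matrix $\Theta'$ equals $\Pi\Theta\Pi\tp\ge0$. By \eqref{eq:square}, the nonzero operator $\Delta=(\Pi Y)\tp\Pi Y$ satisfies $\cL(\Delta)\ge0$. This contradicts stabilizability by Lemmas~\ref{lem:stab} and~\ref{lem:ext}, and the claim follows.

By \eqref{eq:strict},
\[
\big(\Gamma^{-1/2}\Lambda\Gamma^{1/2},\ (\Gamma^{-1/2}Z_j\Gamma^{1/2})_j,\ \Gamma^{-1/2}Y,\ \Gamma^{-1/2}H\big)
\]
is an unstable zero of size $r\le n_1$, contrary to c).

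b) $\Rightarrow$ d). Condition \eqref{eq:rank} at $r=1$, $\Lambda=1$, $Z=0$ gives $\cD\cV^\circ=\cX$. Restrict $\cD$ and the $\cB_j$ to $\cV^\circ$, and fix $\theta>1$. Some $\Gamma>0$ on $\cV^\circ$ satisfies
\[
\sum_{j=0}^d\cB_j\Gamma\cB_j\tp<\theta\,\cD\Gamma\cD\tp .
\]
Otherwise (F2) gives a nonzero $Y\tp Y$, with $Y$ onto, such that $\theta\|Y\cD v\|^2\le\sum_{j=0}^d\|Y\cB_jv\|^2$ on $\cV^\circ$. Lemma~\ref{lem:zero}~b) with $\cW=\cV^\circ$, followed by a change of $H$, would then give an unstable zero.

Put $\Sigma=\cD\Gamma\cD\tp>0$ and $\Xi=\Gamma\cD\tp\Sigma^{-1}$. Then $\cD\Xi=I$, and $\Xi\Sigma\Xi\tp\le\Gamma$ as in Lemma~\ref{lem:stab}. So $\Phi_\Xi^*(\Sigma)\le\theta\Sigma$. Since $\Phi_\Xi^*$ preserves order, its $k$th power has norm $O(\theta^k)$. Thus $\rho(\Phi_\Xi)\le\theta$.

d) $\Rightarrow$ b). Suppose that there is an unstable zero, and put $\Delta=\re(Y^*Y)$. For $v\in\cV^\circ$, equation \eqref{eq:zero} expresses $Y\cD v$ linearly in terms of $a$ and the vectors $Y\cC_jv-Z_j^*a$. Hence \eqref{eq:square} gives $\delta>0$ with $v\tp\cL(\Delta)v\ge\delta\|Y\cD v\|^2$ on $\cV^\circ$. By \eqref{eq:cayley}, every $\Xi$ satisfies $\Phi_\Xi(\Delta)\ge(1+\delta)\Delta$. Iteration gives $\rho(\Phi_\Xi)\ge1+\delta$, contrary to d).

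The last assertions follow from $\dim\cV^\circ=n_1+m_1-q$, because a map $\Xi$ exists only if $\cD\cV^\circ=\cX$.
\end{proof}

Every solution of \eqref{eq:kyp} admits a factorization \eqref{eq:lure} with $\cK\cV=\R^q$, by taking $q$ to be the rank of $M+\cL(P)$. So for a stabilizable system, a stabilizing solution exists exactly if \eqref{eq:kyp} is solvable. The next example shows that scalar frequencies are not enough.

\begin{example}[The bound $n_1$ is sharp]\label{ex:sharp}
Let $n\ge2$, $E=I_n$, $m=d=1$, $D_1=0$, $N=0$ and $C_1=C=\diag(1,\dots,n)$. Let $A_0$ be the skew-symmetric tridiagonal matrix with ones on the superdiagonal, and take
\[
A_\beta=A_0-\tfrac12C^2+\varepsilon I,\qquad B\ne0,\qquad Q=0,\quad S=0,\quad R=1 .
\]
Then $(P,K,L)=(0,0,1)$ satisfies \eqref{eq:lure}. For Hermitian $\Delta$ put
\[
\cT_\varepsilon(\Delta)=A_\beta\tp\Delta+\Delta A_\beta+C\Delta C=[\Delta,A_0]-\tfrac12[C,[C,\Delta]]+2\varepsilon\Delta,
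\]
where brackets denote commutators. If $\cT_0(\Delta)\ge0$, then $\cT_0(\Delta)=0$ because its trace vanishes. Since $\tr(\Delta\cT_0(\Delta))=-\frac12\|[C,\Delta]\|_{\rm F}^2$, the matrix $\Delta$ is then diagonal. It also commutes with $A_0$, so it is a multiple of $I$. The singular positive semidefinite matrices of trace one form a compact set. We can therefore fix $\varepsilon>0$ such that no singular nonzero $\Delta\ge0$ satisfies $\cT_\varepsilon(\Delta)\ge0$.

The system is stabilizable by Lemma~\ref{lem:stab}, since $\cL(\Delta)\ge0$ forces $\Delta B=0$ and $\cT_\varepsilon(\Delta)\ge0$. An unstable zero of size $r<n$ would give $\cT_\varepsilon(Y^*Y)\ge0$, by \eqref{eq:square} with $u=0$. Thus \eqref{eq:rank} holds on $\bH_r$ for every $r<n=n_1$. However, $(\Lambda,Z,Y,H)=(A_\beta+C^2,C,I,-B)$ is a zero of size $n$ with $\Theta=2\varepsilon I$. So $P=0$ is not maximal.
\end{example}

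We come to the main result. For a symmetric $P$ on $\cX$, define a linear functional on $\cV$ by
\[
g_P(v)=z_*\tp Mv+b_0\tp P\cE v+\sum_jb_j\tp P\cC_jv .
\]

\begin{theorem}\label{thm:main}
Let \eqref{eq:sys} be well-posed, $\beta<0$, $M=M\tp$ and $z_*\in\cV_N$. Then the following are equivalent:
\begin{enumerate}[a)]
\item Problem \eqref{eq:ocp} is feasible.
\item The system is mean-square stabilizable, and the KYP inequality $\hat M+\hat\cL(\hat P)\ge0$ of the extended system has a solution (equivalently, a maximal solution).
\item The system is mean-square stabilizable and has a storage function.
\item The system is mean-square stabilizable, the Lur'e equation \eqref{eq:lure} has a stabilizing solution $(P_+,K,L)$, and
\begin{equation}\label{eq:compat}
g_{P_+}(v)=0\quad\text{for all }v\in\cV\text{ with }\cA_{2\beta}v=0\text{ and }\cK v=0 .
\end{equation}
\end{enumerate}
If these statements hold, there are unique $p\in\cX$ and $\kappa\in\R^q$ with
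\begin{equation}\label{eq:pk}
g_{P_+}(v)+p\tp\cA_{2\beta}v=\kappa\tp\cK v\qquad(v\in\cV),
\end{equation}
and the following assertions are true.
\begin{enumerate}[i)]
\item For every consistent $\xi_0$, with $\eta_0=\xi_0-\cE z_*$,
\[
W_+(\xi_0)=\bE\big[\eta_0\tp P_+\eta_0+2p\tp\eta_0\big]-\frac1{2\beta}\Big(z_*\tp Mz_*+2p\tp b_0+\sum_jb_j\tp P_+b_j-\|\kappa\|^2\Big).
\]
\item Every admissible solution with initial value $\xi_0$ satisfies
\[
J(z)=W_+(\xi_0)+\bE\int_0^\infty\e^{2\beta t}\|\cK(z(t)-z_*)+\kappa\|^2\,\dd t .
\]
\item An admissible solution is optimal if and only if $\cK(z-z_*)+\kappa=0$ almost everywhere.
\end{enumerate}
\end{theorem}

\begin{proof}
Write a symmetric $\hat P$ as the form $\eta\tp P\eta+2\zeta p\tp\eta+\sigma\zeta^2$. Expanding the definitions, the form $\hat M+\hat\cL(\hat P)$ at $(v,\zeta)$ equals
\begin{equation}\label{eq:block}
v\tp(M+\cL(P))v+2\zeta\big(g_P(v)+p\tp\cA_{2\beta}v\big)+c\,\zeta^2,
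\end{equation}
where $c=z_*\tp Mz_*+2p\tp b_0+\sum_jb_j\tp Pb_j+2\beta\sigma$.

a) $\Rightarrow$ b). Since $W_+<\infty$, the system is mean-square stabilizable. By Lemma~\ref{lem:ext} the extended system is stabilizable. The space $\cX\times\R$ has a basis of vectors of the form $(\eta_0,1)$. Now \eqref{eq:bij} and Proposition~\ref{prop:kyp} give a solution, and any solution yields a maximal one.

b) $\Rightarrow$ c). Let $V(\xi)$ be the value of the form $\hat P$ at $(\xi-\cE z_*,1)$. This is a storage function by \eqref{eq:bij} and \eqref{eq:ito}.

c) $\Rightarrow$ a). For admissible $z$, the growth bound gives $\e^{2\beta t}\bE V(\xi(t))\to0$. Hence $J(z)\ge\bE V(\xi_0)>-\infty$. A stabilizing feedback of the extended system yields an admissible solution of finite cost.

d) $\Rightarrow$ b). The point $\Lambda=-\beta$, $Z=0$ lies in $\bH_1$. By \eqref{eq:rank}, the map $v\mapsto(\cA_{2\beta}v,\cK v)$ sends $\cV$ onto $\cX\times\R^q$. By \eqref{eq:compat}, $g_{P_+}$ factors uniquely through this map. This gives the unique pair $(p,\kappa)$ in \eqref{eq:pk}. Choose $\sigma$ so that $c=\|\kappa\|^2$. Then \eqref{eq:block} equals $\|\cK v+\zeta\kappa\|^2\ge0$.

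b) $\Rightarrow$ d). Let $\hat P$ be maximal, with blocks $P,p,\sigma$. Then $P$ solves \eqref{eq:kyp}. The extended trajectories starting at $(\eta_0,0)$ are exactly the homogeneous trajectories starting at $\eta_0$, with the same cost. Applying Proposition~\ref{prop:kyp}~b) to both systems shows that $P$ is the maximal solution $P_+$ of \eqref{eq:kyp}. Take any factorization \eqref{eq:lure} with $\cK\cV=\R^q$. By Theorem~\ref{thm:lure} it is a stabilizing solution, and every stabilizing solution arises in this way.

Since \eqref{eq:block} is nonnegative, the functional $g_{P_+}+p\tp\cA_{2\beta}$ vanishes on $\cV^\circ$. Hence \eqref{eq:pk} holds for some $\kappa$, and \eqref{eq:compat} follows.

It remains to prove i)--iii). For the maximal $\hat P$, the form \eqref{eq:block} is now
\[
\|\cK v+\zeta\kappa\|^2+(c-\|\kappa\|^2)\zeta^2 .
\]
As $\cK\cV=\R^q$, we have $c\ge\|\kappa\|^2$. Strict inequality would allow us to increase $\sigma$, so $c=\|\kappa\|^2$. Solving for $\sigma$ and using Proposition~\ref{prop:kyp}~b) gives i). Identity \eqref{eq:ito} for the extended system gives ii) as $t\to\infty$, and iii) follows from ii).
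\end{proof}

\begin{corollary}\label{cor:sep}
Let \eqref{eq:sys} be well-posed, and suppose that for each $j$ either $\cC_j=0$ or $N_j=0$. Then \eqref{eq:ocp} is feasible if and only if the system is mean-square stabilizable and \eqref{eq:lure} has a stabilizing solution $(P_+,K,L)$. In that case
\[
W_+(\xi_0)=\tr\big(P_+\bE[\xi_0\xi_0\tp]\big)-\frac1{2\beta}\tr\big(P_+NN\tp\big).
\]
\end{corollary}

\begin{proof}
Since $\cV_N\ne\emptyset$, all $N_j$ lie in $\cX$. So we may take $z_*=0$. Then $g_{P_+}=0$, $p=0$ and $\kappa=0$.
\end{proof}

\begin{remark}
Let $sE-A$ be regular and all $\cC_j=0$. Triangularizing $\Lambda$ reduces \eqref{eq:rank} to $r=1$. By the feedback equivalence form \citep[Lemma~2]{MPV20}, the map induced by $\cA-\lambda\cE$ from $\R^{n+m}/\cV$ to $\R^n/\cX$ has a matrix $\left[\begin{smallmatrix}I&-\lambda E_{23}\\0&I-\lambda E_{33}\end{smallmatrix}\right]$ with $E_{33}$ nilpotent. This matrix is invertible for every $\lambda\in\C$. So \eqref{eq:rank} becomes
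\[
\rk\begin{bmatrix}A_\beta-\lambda E&B\\K&L\end{bmatrix}=n+q\qquad(\re\lambda>0),
\]
and we recover the Lur'e criterion and the cost formula of \citet[Theorem~2]{MPV20}. Stabilizability has to be stated separately in d). For example, the noise-free scalar system with $E=R=1$ and $A_\beta=B=Q=S=0$ is not stabilizable, yet $(0,0,1)$ is a stabilizing solution.
\end{remark}

\begin{example}[Condition \eqref{eq:compat} cannot be omitted]
Let $\dd x=\alpha x\,\dd t+(u+N)\,\dd w_1$ with $2(\alpha+\beta)=-1$ and running cost $x^2-u^2$. The system is stabilizable and $M+\cL(P)=\diag(1-P,P-1)$. So $P_+=1$ and $q=0$. With $z_*=0$ we have $g_{P_+}(x,u)=Nu$, while $\cA_{2\beta}$ annihilates $(x,u)=(0,1)$. Hence the problem is feasible only for $N=0$. Additive noise can thus destroy feasibility although the Lur'e equation does not involve $N$.
\end{example}

We also obtain a stochastic counterpart of the classical criterion for perfect regulation \citep{KS72,Fra79}.

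\begin{corollary}
Let $N=0$, let \eqref{eq:sys} be mean-square stabilizable, and let $M=\cK\tp\cK$ with $\cK\cV=\R^q$. The cost can be made arbitrarily small from every consistent initial value if and only if \eqref{eq:rank} holds on $\bH_r$ for $1\le r\le n_1$.
\end{corollary}

\begin{proof}
By Corollary~\ref{cor:sep}, the first property means that $P=0$ is maximal. Apply Theorem~\ref{thm:lure}.
\end{proof}

\subsection{Regularity of the problem}

Optimal controls exist when the rank condition persists on the boundary of $\bH_r$ and the free variables $\cU$ reach all components of $\cK z$. For $E=I_n$ and one Wiener process, the link between a) and c) below is known from \citet[Theorem~4.3]{SY18}.

\begin{theorem}\label{thm:reg}
Let \eqref{eq:sys} be well-posed, let \eqref{eq:ocp} be feasible, and let $(P_+,K,L)$ be a stabilizing solution of \eqref{eq:lure}. Then the following are equivalent:
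\begin{enumerate}[a)]
\item Every consistent initial value has an optimal control.
\item $\cK\cU=\R^q$, and \eqref{eq:rank} holds on $\overline{\bH}_r$ for $1\le r\le n_1$.
\item The homogeneous system has a stabilizing feedback $G$ with $\cK G=0$.
\end{enumerate}
In this case, for any $\nu_*\in\cU$ with $\cK\nu_*=-\kappa$, an optimal control is given by
\begin{equation}\label{eq:fb}
z(t)=z_*+G\big(\xi(t-)-\cE z_*\big)+\nu_* .
\end{equation}
The problem is regular if and only if these statements hold and $q=m_1$.
\end{theorem}

\begin{proof}
Since $\cK\cV=\R^q$, each of the conditions $\cK\cU=\R^q$ and $\cE\cV^\circ=\cX$ is equivalent to $\cV=\cU+\cV^\circ$. When they hold, the restriction of \eqref{eq:hom} to $\cV^\circ$ is a reduced system. Its feedbacks are the feedbacks $G$ with $\cK G=0$.

a) $\Rightarrow$ c). If $z,z'$ are optimal, then $\e^{\beta t}(z-z')$ is a decaying trajectory with values in $\cV^\circ$, by Theorem~\ref{thm:main}~iii). Such trajectories start at every point of $\cX$. Right continuity gives $\cE\cV^\circ=\cX$, and Lemma~\ref{lem:stab} for the restricted system gives $G$.

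c) $\Rightarrow$ a). We have $\cE\cV^\circ=\cX$, so $\nu_*$ exists. The solution \eqref{eq:fb} is admissible by Lemma~\ref{lem:ext}, and it is optimal by Theorem~\ref{thm:main}~iii).

b) $\Leftrightarrow$ c). Both statements imply $\cE\cV^\circ=\cX$, so assume this. By Lemma~\ref{lem:stab}, c) fails exactly if some nonzero $\Delta\ge0$ satisfies $\cL(\Delta)\ge0$ on $\cV^\circ$. Given such a $\Delta$, Lemma~\ref{lem:zero}~b) with $\cW=\cV^\circ$ and $\theta=1$, followed by a change of $H$, yields a zero of size $\rk\Delta\le n_1$ with $\Theta\ge0$. Conversely, by \eqref{eq:square}, any zero with $\Theta\ge0$ yields such a $\Delta$, namely $\re(Y^*Y)$.

Finally, assume a)--c). Every solution has the form \eqref{eq:fb} with a $\cU$-valued process $\nu$ in place of $\nu_*$, and optimality forces $\cK\nu=-\kappa$. If $q=m_1$, then $\cK$ is injective on $\cU$. So $\nu=\nu_*$, and the optimal control is unique. If $q<m_1$, take a nonzero $\nu_0\in\cU\cap\ker\cK$. The homogeneous trajectory $v(t)=G\eta(t-)+\mathbf 1_{[0,1]}(t)\nu_0$ with $\eta(0)=0$ is nonzero, decays, and satisfies $\cK v=0$. Adding $\e^{-\beta t}v$ to an optimal control gives a second one.
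\end{proof}

\section{Conclusions and Outlook}

The description of feasibility by KYP inequalities, storage functions and Lur'e equations extends to well-posed time-invariant descriptor systems with multiplicative noise. Neither regularity of the pencil nor a sign condition on the weight is needed. Three things change in comparison with additive noise: the system space depends on the diffusion coefficients, the rank condition has to be tested at matrices of size up to $n_1$, and the compatibility condition \eqref{eq:compat} appears.

Time-average costs and free terminal states are not covered. Our proofs use the terminal condition, and in the presence of additive noise they use that $(-\beta,0)$ is an interior point of $\bH_1$. Another question is whether the transformation \eqref{eq:cayley} leads to efficient algorithms for \eqref{eq:lure} when no optimal control exists.

\end{document}
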